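# STATIONARY POINTS IN THE VARIATIONAL INEQUALITY APPROACH TO CONSTRAINED CONTROL PROBLEMS: SHARP PARAMETER RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Neittaanmäki and Tiba replaces a convex state constrained control problem by nonconvex problems depending on two parameters $\varepsilon,\lambda$. We ask for which couplings of the parameters every weak limit of stationary points is an optimal control. The question is settled for the heat equation with the constraint $y\ge0$, in smooth domains of dimension at most three. Take the original smoothing and $\varepsilon=\lambda^a$. The property holds for all problems with free distributed control and quadratic control cost exactly when $a>1/2$, for all problems with a Slater point exactly when $a>1$, and without constraint qualification exactly when $a>3/2$. For smoothings within $O(\lambda)$ of the Yosida approximation, the last condition becomes $\varepsilon=O(\lambda^2)$. In each remaining case we construct local minimizers with a nonoptimal limit.

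**Subject classification:** 49M20, 49K20, 49J40, 65K10

**Key words:** state constraints, variational inequality approach, stationary points, spurious local minima

## 1. Introduction

P. Neittaanmäki and D. Tiba [10] proposed to move a state constraint into the state equation, as an obstacle, and to charge the reaction of the obstacle in the cost. After smoothing, one obtains problems $(P_{\varepsilon,\lambda})$ to which gradient methods apply. Their suboptimality results concern global minimizers. As they observe, $(P_{\varepsilon,\lambda})$ is not convex, so a gradient method need not find one. This difficulty is created by the method: the usual penalization of a convex problem is convex, and so is the virtual control regularization of K. Krumbiegel and A. Rösch [7].

For elliptic control problems, several sufficient conditions for the global optimality of a stationary point are known. F. Mignot [9] and C. Christof and G. Wachsmuth [5] use sign conditions on the data of an obstacle problem. The closest work is that of A. Ahmad Ali, K. Deckelnick and M. Hinze [1–3] on semilinear equations and penalized obstacle problems. Their criteria involve the sign or the size of the adjoint state at the point under examination.

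Our question is whether the choice of $\varepsilon$ and $\lambda$ alone can force all stationary points towards the solution. We give necessary and sufficient conditions, with no hypothesis on the adjoint state. We know of no earlier result of this kind for the method.

Let $\Omega\subset\mathbf R^d$, $d\le3$, be a smooth bounded domain, $Q=(0,T)\times\Omega$, $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(Q)$. States and adjoint states belong to
$$W=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega)).$$
The model problem is

$$(P)\qquad \text{Minimize }\{J(y,u)=g(y)+h(u)\}$$

subject to
$$Ly=Bu+f,\qquad y(0)=y_0,\qquad y\ge0\ \text{ in }Q.\tag{1.1}$$

Here $\mathcal U$ is a Hilbert space, $B:\mathcal U\to L^2(\Omega)$ is linear and bounded, $f\in L^2(Q)$ and $0\le y_0\in H^2\cap H_0^1$. The function $g:L^2(Q)\to[0,\infty)$ is convex with Lipschitz gradient, which implies $\|g'(y)\|^2\le Cg(y)$. The function $h:L^2(0,T;\mathcal U)\to[0,\infty]$ is convex, lower semicontinuous, coercive, and bounded on bounded subsets of its domain. Thus control constraints are allowed.

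A pair $[y,u]$ is admissible if (1.1) holds and $h(u)<\infty$. We suppose that such a pair exists. Then there is an optimal pair $[y^*,u^*]$, with value $J^*$. Two subclasses will be used:

- $(P)$ is a *distributed problem* if $\mathcal U=L^2(\Omega)$, $B=I$ and $h(u)=\frac12\|u-u_d\|^2$ with $u_d\in L^2(Q)$.
- $(P)$ is a *Slater problem* if some admissible state satisfies $\hat y\ge\delta\operatorname{dist}(x,\partial\Omega)$ in $Q$, with $\delta>0$.

We use standard facts on the heat equation (see [8]). The space $W$ is embedded in $C([0,T];H_0^1)$ and $L^4(Q)$, and compactly in $L^2(Q)$. It is embedded in every $L^q(Q)$, $q<\infty$, if $d\le2$, and compactly in $C(\bar Q)$ if $d=1$. Let $G_c:L^2(Q)\to W$ be the inverse of $L+c$ with zero initial value, and $G=G_0$. If $0\le c(t,x)\le\gamma$ and $v\ge0$, then
$$0\le e^{-\gamma T}Gv\le G_cv\le Gv.\tag{1.2}$$
The same holds for the adjoint operators.

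Section 2 states the main result and proves sufficiency. Section 3 specializes it to the smoothing of [10] and treats general convex constraints. Section 4 determines when the gradient algorithm has only one possible limit. The counterexamples which prove necessity are in Section 5.

## 2. The main result

A *profile* is a concave function $b\in C^1(\mathbf R)$ such that
$$\min(s,0)\le b(s)\le\min(s+1,0).\tag{2.1}$$
With the smoothing $\beta^\lambda(y)=b(y/\lambda)$, the approximate problem of [10] reads

$$(P_{\varepsilon,\lambda})\qquad \text{Minimize }\{J_{\varepsilon,\lambda}(u)=g(y)+h(u)+\tfrac12\|w\|^2\}$$

subject to
$$Ly=Bu+f+\varepsilon w,\qquad w=-b(y/\lambda),\qquad y(0)=y_0.\tag{2.2}$$
It has a global minimizer, by the direct method.

For $r>0$ let $s(r)$ be the unique solution of $b(s)=-r$. We put
$$k(r)=b'(s(r)),\qquad \omega(r)=rk(r),\qquad k(0)=\omega(0)=0.$$
By (2.1) and concavity, $k$ is nondecreasing, $-1-r\le s(r)\le-r$, and
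$$0\le k(r)|s(r)|-r\le k(r)\le1,\qquad \frac{r^2}{1+r}\le\omega(r)\le r.\tag{2.3}$$
We call $b$ *regular* if $-b$ is log-concave, that is, if $\omega(r)/r^2$ is nonincreasing. In this case
$$\omega(tr)\le(t+t^2)\,\omega(r)\quad(t\ge0),\qquad \omega(tr)\ge t^2\omega(r)\quad(0\le t\le1).\tag{2.4}$$

Throughout, $\gamma=\varepsilon/\lambda$. The Gateaux gradient of $u\mapsto g(y)+\frac12\|w\|^2$ is $-B^*p$, where
$$L^*p+g'(y)+\mu=0,\qquad p(T)=0,\qquad \mu=\lambda^{-1}k(w)(\varepsilon p-w).\tag{2.5}$$
Equivalently,
$$p=G_c^*(m-g'(y)),\qquad \mu=cp-m,\qquad c=\gamma k(w),\quad m=\omega(w)/\lambda.\tag{2.6}$$
A control $u$ is *stationary* if $B^*p\in\partial h(u)$. Local minimizers are stationary.

A *scheme* is a sequence $(\varepsilon_n,\lambda_n,b_n)$ of positive parameters and profiles with $\varepsilon_n,\lambda_n\to0$. We denote the corresponding problems and costs by $(P_n)$ and $J_n$, and often omit the index $n$. The scheme is *reliable* for $(P)$ if, for every choice of stationary points $u_n$ of $(P_n)$, all weak cluster points of $\{u_n\}$ are optimal for $(P)$.

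**Theorem 2.1.** *A scheme with regular profiles is reliable*

(i) *for all distributed problems if and only if* $\ \omega_n(\varepsilon_n)=o(\lambda_n)$;

(ii) *for all Slater problems if and only if* $\ \varepsilon_n=o(\lambda_n)$;

(iii) *for all problems $(P)$ if and only if* $\ \omega_n(\varepsilon_n/\lambda_n)=O(\lambda_n)$.

*Under the condition in* (i) *or* (ii), *for a problem of that class, every sequence of stationary points is bounded and $J_n(u_n)\to J^*$.*

*If one of the three conditions fails, the corresponding class contains a fixed problem, with $d=1$, for which local minimizers of $(P_n)$ converge strongly, along a subsequence, to a control that is not optimal.*

The function $\mu$ plays the part of the multiplier of the constraint $y\ge0$. A true multiplier is nonpositive. The next lemma shows that only the positive part of $\mu$ can cause an error.

**Lemma 2.2.** *If $u$ is stationary and $[\bar y,\bar u]$ is admissible for $(P)$, then*
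$$J(y,u)+\|w\|^2\le J(\bar y,\bar u)+(\mu,\bar y)+\lambda\int_Q\mu^+.\tag{2.7}$$
*Moreover, $\mu^+=0$ where $y\ge0$, and*
$$\lambda\mu^+\le\omega(\varepsilon p^+)\le\omega(\gamma P)\le\gamma P,\qquad P=G^*(w+\lambda|g'(y)|).\tag{2.8}$$

**Proof.** We have $B(\bar u-u)=L(\bar y-y)+\varepsilon w$. Convexity and (2.5) give
$$J(\bar y,\bar u)-J(y,u)\ge(g'(y),\bar y-y)+(p,B(\bar u-u))=-(\mu,\bar y)+\int_Q(\mu y+\varepsilon pw).$$
The last integrand vanishes where $w=0$. Where $w>0$, we have $y=\lambda s(w)$, and $e=k(w)|s(w)|-w$ lies in $[0,k(w)]$ by (2.3). Hence
$$\mu y+\varepsilon pw=w^2-e(\varepsilon p-w)\ge w^2-\lambda\mu^+,$$
which proves (2.7).

Where $\mu>0$ we have $0<w<\varepsilon p$. There $y<0$ and $\lambda\mu\le\varepsilon p\,k(\varepsilon p)$. Finally, $\varepsilon p^+\le\gamma P$ by (2.6) and (1.2). □

We also note a consequence of (2.2) and of the inequality $y^-\le\lambda(1+w)$.

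**(C)** *Let $u_n\in\operatorname{dom}h$, $u_n\rightharpoonup\tilde u$ and $(\varepsilon_n+\lambda_n)\|w_n\|\to0$. Then $y_n\rightharpoonup\tilde y$ in $W$, the pair $[\tilde y,\tilde u]$ is admissible, and $J(\tilde y,\tilde u)\le\liminf J(y_n,u_n)$.*

**Proof of Theorem 2.1.** *Sufficiency in* (i). Here $p=u-u_d$. By (2.4) and (2.8),
$$\int_Q\mu^+\le C\,\frac{\omega(\varepsilon)}{\lambda}\,(1+h(u)).$$
If $\bar y$ is a bounded admissible state, (2.7) therefore gives
$$\limsup\,\big(J(y_n,u_n)+\|w_n\|^2\big)\le J(\bar y,\bar u).$$
Take $\bar y(t)=e^{t\Delta}y_0$ for $t\le\tau$ and $\bar y(t)=e^{\tau\Delta}y^*(t-\tau)$ for $t>\tau$. This function lies in $W$ and is bounded and nonnegative. Its control $L\bar y-f$ tends to $u^*$ in $L^2(Q)$ as $\tau\to0$. Consequently
$$\limsup\,\big(J(y_n,u_n)+\|w_n\|^2\big)\le J^*.\tag{2.9}$$
All the assertions follow from (2.9), coercivity and (C).

*Sufficiency in* (ii). If $v\in C([0,T];H_0^1)$, then $Gv(t)$ is bounded in
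$$D((-\Delta)^{4/3})\subset H^{8/3}(\Omega)\subset C^1(\bar\Omega),$$
because $(-\Delta)^{5/6}e^{t\Delta}$ has norm $O(t^{-5/6})$. Hence there is $M$ with $Gy^*\le M\hat y$ and $G\hat y\le M\hat y$, where $[\hat y,\hat u]$ is the Slater pair.

For large $n$ we have $\theta=M\gamma\le1$. The admissible pair
$$[\bar y,\bar u]=(1-\theta)[y^*,u^*]+\theta[\hat y,\hat u]$$
satisfies $J(\bar y,\bar u)\le J^*+C\gamma$ and
$$G_c(c\bar y)\le\gamma G\bar y\le\theta\hat y\le\bar y.$$
Since $m\ge0$, (2.6) yields
$$(\mu,\bar y)=(m,G_c(c\bar y)-\bar y)-(g'(y),G_c(c\bar y))\le C\gamma\|g'(y)\|.$$
By Lemma 2.2,
$$J(y,u)+\|w\|^2\le J^*+C\gamma\,\big(1+\|w\|+g(y)^{1/2}\big).$$
This implies (2.9). Regularity of the profiles was not used here.

*Sufficiency in* (iii). By (2.3), $\gamma\to0$. Let $u_n\rightharpoonup\tilde u$ on a subsequence. Since $w_ny_n\le0$, the energy estimate for (2.2) bounds $y_n$ in $L^2(Q)$. Thus
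$$\varepsilon\|w_n\|\le\gamma\|y_n\|\to0,\qquad \|P_n\|_{L^4}\le C(\|w_n\|+\lambda).$$

We apply (2.7) three times. First take $[y^*,u^*]$ and use $\lambda\mu^+\le\gamma P$. Then
$$\lambda^2\|w_n\|^2\le\lambda^2J^*+C\gamma\lambda(\|w_n\|+\lambda),$$
so $\lambda\|w_n\|\to0$. By (C), the limit pair $[\tilde y,\tilde u]$ is admissible.

Next, (2.4), (2.8) and the hypothesis give
$$\|\mu_n^+\|\le C\|P_n+P_n^2\|\le C(\lambda+\|w_n\|+\|w_n\|^2).\tag{2.10}$$
Take $[\tilde y,\tilde u]$ in (2.7). Since $y_n<0$ where $\mu_n>0$, we have $(\mu_n,\tilde y)\le(\mu_n^+,\tilde y-y_n)$. Also $y_n\to\tilde y$ in $L^2(Q)$. By (C) and (2.10),
$$\|w_n\|^2\le o(1)\,(1+\|w_n\|^2).$$
Hence $w_n\to0$ and $\mu_n^+\to0$ in $L^2(Q)$.

Taking $[y^*,u^*]$ once more gives (2.9), so $\tilde u$ is optimal.

*Necessity.* Cases (i) and (ii) are Propositions 5.1 and 5.2. If the condition in (iii) fails, then $\omega(\gamma)/\lambda\to\infty$ on a subsequence. If $\gamma$ does not tend to zero on it, Proposition 5.2 applies. Otherwise Proposition 5.3 applies, by the second inequality in (2.4). □

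## 3. Special cases

**A. Friedrichs mollifiers.** Let $\rho\ge0$ be smooth and even, with support in $[-1,1]$ and integral one. The smoothing [10, (4.3)] corresponds to
$$b(s)=\int\min(s+1-\sigma,0)\,\rho(\sigma)\,d\sigma.\tag{3.1}$$
This is a profile; the upper bound in (2.1) is Jensen's inequality.

**Corollary 3.1.** *Let $b$ be given by* (3.1), *regular or not, and let $\varepsilon_n=\lambda_n^a$ with $a>0$. The scheme is reliable*

(i) *for all distributed problems if and only if $a>1/2$;*

(ii) *for all Slater problems if and only if $a>1$;*

(iii) *for all problems $(P)$ if and only if $a>3/2$.*

**Proof.** All derivatives of $b$ of positive order are bounded, and $\sup_{[s,\infty)}|b|=|b(s)|$. We use the Landau–Kolmogorov inequality
$$\|b^{(j)}\|_\infty\le C_N\|b\|_\infty^{1-j/N}\|b^{(N)}\|_\infty^{j/N},\qquad 0<j<N,$$
on $[s,\infty)$, with $N$ large. For every $\delta\in(0,1)$ it gives
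$$|b'|+|b''|\le C_\delta|b|^{1-\delta},\qquad \omega(r)\le C_\delta r^{2-\delta}.\tag{3.2}$$
The majorant $C_\delta r^{2-\delta}$ satisfies the first inequality in (2.4), so it may replace $\omega$ in the sufficiency proofs. For small $\delta$ this gives the three sufficient conditions.

Let $s_*$ be the smallest zero of $b$. By concavity,
$$\frac{\omega(r)}{r^2}\ge\frac1{s_*-s(r)}\to\infty\qquad(r\to0).$$
Thus Proposition 5.1 applies if $a\le1/2$, Proposition 5.2 if $a\le1$, and Proposition 5.3 if $1<a\le3/2$. □

**Remark 1.** The usual mollifier $\rho=c\exp(-1/(1-\sigma^2))$ gives a regular profile, since convolution preserves log-concavity [11]. As $\tau\downarrow0$ we have $-b''(-\tau)\sim c'e^{-1/(2\tau)}$. Integrating twice, we obtain $\omega(r)\sim2r^2\log^2r$. The condition in Theorem 2.1 (i) is then $\varepsilon|\log\varepsilon|=o(\lambda^{1/2})$.

**B. General convex constraints.** We now use the abstract framework of [10]. Let $V\subset H$ be Hilbert spaces with dense compact embedding, and let $A:V\to V^*$ be bounded, symmetric and coercive. Replace $L^2(\Omega)$ by $H$, $L$ by $\partial_t+A$, and the constraint by $y(t)\in\mathcal C$. Here $\mathcal C\subset H$ is closed and convex, with projection $\Pi$, and $y_0\in\mathcal C\cap V$. We keep the hypotheses on $g$, $h$ and admissibility.

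In (2.2) put $w=-\beta^\lambda(y)$. As in [10, (2.10)–(2.12)], the map $\beta^\lambda:H\to H$ vanishes on $\mathcal C$, is Gateaux differentiable and $\lambda^{-1}$-Lipschitz, and satisfies
$$|\beta^\lambda(v)-\lambda^{-1}(v-\Pi v)|_H\le C\lambda.\tag{3.3}$$

**Theorem 3.2.** *Suppose also that $|\beta^\lambda(\cdot)|_H^2$ is convex. If $\varepsilon_n=O(\lambda_n^2)$, the method is reliable for every such problem.*

*For the model problem, a scheme whose profiles satisfy $b_n(s)\le\min(s,0)+C\lambda_n$ is reliable for all $(P)$ if and only if $\varepsilon_n=O(\lambda_n^2)$.*

**Proof.** At a stationary point write $\beta=\beta^\lambda(y)$ and $D=\nabla\beta^\lambda(y)$. The adjoint equation is
$$L^*p+\varepsilon D^*p=-g'(y)-D^*\beta.$$
Gronwall's lemma gives $\|p\|\le C(\|g'(y)\|+\|\beta\|/\lambda)$. Let $[\bar y,\bar u]$ be admissible. The convexity of the three terms of the cost gives
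$$J(\bar y,\bar u)-J_n(u)\ge-\varepsilon\,(p,D(\bar y-y)+\beta).$$
Since $\beta^\lambda(\bar y)=0$, the second factor has norm at most $2\|\bar y-y\|/\lambda$. Hence
$$J_n(u)\le J(\bar y,\bar u)+C(\lambda\|g'(y)\|+\|\beta\|)\,\|\bar y-y\|.\tag{3.4}$$

Let $u_n\rightharpoonup\tilde u$. As $\varepsilon\|\beta_n\|\le\gamma\|y_n-y^*\|$ and $\gamma\to0$, the states converge in $L^2(0,T;H)$ to the solution $\tilde y$ of the linear equation. With $[y^*,u^*]$, (3.4) bounds $\|\beta_n\|$ and $h(u_n)$. So $[\tilde y,\tilde u]$ is admissible, by (3.3). With $[\tilde y,\tilde u]$, (3.4) and lower semicontinuity give $\beta_n\to0$. With $[y^*,u^*]$ again, we get $J(\tilde y,\tilde u)\le J^*$.

The profiles in the second statement satisfy all these hypotheses. For them $|s(r)|\le r+C\lambda$, so $\omega(r)\ge r^2/(r+C\lambda)$ by (2.3). If $\gamma/\lambda\to\infty$ on a subsequence, then $\omega(\delta\gamma)/\lambda\to\infty$ for every $\delta>0$, and Proposition 5.2 or 5.3 applies. □

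**Remark 2.** An example for the second statement is $b_n(s)=\lambda_nb(s/\lambda_n)$, with $b$ from (3.1) and $\lambda_n\le1$. The profile (3.1) itself does not satisfy (3.3), since $b(s)=s+1$ for $s\le-2$. This accounts for the different exponents $3/2$ and $2$.

**Remark 3.** Two couplings occur in [10], and both are critical. The text recommends $\varepsilon=\lambda^{1/2}$. By (2.3) and Proposition 5.1, this is unreliable for every profile, even within the distributed class. The values reported in the numerical test, made with a variant of the method, satisfy $\varepsilon=\lambda^2$. This is the largest order permitted by Theorem 3.2.

## 4. The gradient algorithm

Reliability does not mean that stationary points minimize $(P_{\varepsilon,\lambda})$ itself. For distributed problems this stronger property has a different threshold.

**Theorem 4.1.** *Let $d\le2$, let $b$ be given by* (3.1), *and let $\varepsilon=\lambda^a$.*

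(i) *If $a>1$, then for every distributed problem and all small $\lambda$, the global minimizer is the only stationary point of $(P_{\varepsilon,\lambda})$. Any sequence of iterates with bounded cost and gradient tending to zero converges to it.*

(ii) *If $0<a\le1$, there is a distributed problem for which, for all small $\lambda$, some stationary point is not a global minimizer.*

**Proof.** (i) We expand the cost as in [1, 3], keeping the penalty term together with the remainder. Let $u$ be stationary. By the proof of Corollary 3.1 (i), $\|p\|$ is bounded uniformly for small $\lambda$.

Let $\tilde u$ be another control, with state $\tilde y$, and put $z=\tilde y-y$. Since $b$ is nondecreasing, $|z|\le G|\tilde u-u|$. At each point of $Q$ put $\Lambda(s)=\frac12b(s)^2+\varepsilon p\,b(s)$. Then $\mu=\lambda^{-1}\Lambda'(y/\lambda)$. By (2.2), (2.5) and the convexity of $g$,
$$J_{\varepsilon,\lambda}(\tilde u)-J_{\varepsilon,\lambda}(u)\ge\tfrac12\|\tilde u-u\|^2+\int_Q\Big[\Lambda\Big(\frac{\tilde y}\lambda\Big)-\Lambda\Big(\frac y\lambda\Big)-\Lambda'\Big(\frac y\lambda\Big)\frac z\lambda\Big].$$
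Now $\Lambda''=(b')^2+b''(b+\varepsilon p)$ can be negative only where $|b|<\varepsilon p$. By (3.2), $\Lambda''\ge-C(\varepsilon|p|)^{2-\delta}$. Since $d\le2$,
$$\int_Q|p|^{2-\delta}z^2\le\|p\|^{2-\delta}\|z\|^2_{L^{4/\delta}}\le C\|\tilde u-u\|^2.$$
Choose $\delta$ with $a(2-\delta)>2$. For small $\lambda$ the difference of the costs is then at least $\frac14\|\tilde u-u\|^2$, which proves uniqueness.

Let $v_j$ have bounded cost and gradients $v_j-u_d-p_j\to0$. The $p_j$ are bounded in $W$, so $\{v_j\}$ is relatively compact in $L^2(Q)$. Its cluster points are stationary, and therefore it converges.

(ii) Let $\psi\in C_c^\infty(Q)$ satisfy $0\le\psi\le1$ and $\psi=1$ on a ball $E$. Let $\hat u\in C_c^\infty(Q)$ equal $M>0$ on $\operatorname{supp}\psi$. Take $y_0=0$, $u_d=0$, $f=-\hat u$ and $g(y)=\frac12\|y-L^*\hat u\|^2$. Then $\hat u$ is stationary, with state $0$ and $p=\hat u$.

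The state $y=\lambda s(M\varepsilon)\psi$ corresponds to $u=\hat u+Ly-\varepsilon w$. Here $0\le w\le M\varepsilon$, with $w=M\varepsilon$ on $E$. If $M\varepsilon\le1$, then
$$\begin{aligned}J_{\varepsilon,\lambda}(u)-J_{\varepsilon,\lambda}(\hat u)&=\tfrac12\|y\|^2+\tfrac12\|Ly-\varepsilon w\|^2+\int_Q(\tfrac12w^2-M\varepsilon w)\\&\le C_\psi\lambda^2+|Q|M^2\varepsilon^4-\tfrac12|E|M^2\varepsilon^2.\end{aligned}$$
Since $\lambda\le\varepsilon$, this is negative for a fixed large $M$ and all small $\lambda$. □

## 5. Counterexamples

In this section $\Omega=(0,\pi)$ and $B=I$. The profiles need not be regular.

### 5.1. A state which adheres to the obstacle

**Proposition 5.1.** *Suppose that $\omega_n(\varepsilon_n)\ge c_0\lambda_n$ with $c_0>0$. There is a distributed Slater problem with $J=\frac12\|y-y_d\|^2+\frac12\|u\|^2$ for which local minimizers of $(P_n)$ converge strongly to an admissible, nonoptimal control.*

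The idea is to add a term which holds the state below the obstacle, and then to show that this term is inactive. The second step resembles the nondegeneracy lemma of H.W. Alt and L.A. Caffarelli [4].

**Proof.** *Step 1. The data.* Choose a closed rectangle $E$ of positive area and an open rectangle $D$ with $E\subset D\subset\bar D\subset Q$. Let $\hat y\in W$ be smooth and nonnegative, with $\hat y(0)=y_0=\sin x$ and $\hat y=0$ on $D$. Let $\hat u\in C_c^\infty(Q)$ equal $3$ on $D$. Put
$$f=L\hat y-\hat u,\qquad y_d=\hat y+L^*\hat u+\eta\,(2\cdot\mathbf 1_E-\mathbf 1_D).$$
The number $\eta\in(0,c_0/16]$ will be fixed in Step 4. The function $e^{-t}\sin x$ is a Slater state.

For admissible pairs,
$$J(y,u)-J(\hat y,\hat u)=\tfrac12\|y-\hat y\|^2+\tfrac12\|u-\hat u\|^2+\eta\int_Dy-2\eta\int_Ey.\tag{5.1}$$
Adding to $\hat y$ a small nonnegative bump supported in $E$ lowers the cost. So $\hat u$ is not optimal.

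Let $\ell_1=\lambda s(\varepsilon)$, which tends to zero, and let $u_n$ be a global minimizer of
$$\tilde J_n(u)=J_n(u)+2\eta\int_E(y-\ell_1)^+.$$
We have $\tilde J_n(u_n)\le\tilde J_n(\hat u)\to J(\hat y,\hat u)$. By (C) and (5.1), $u_n\rightharpoonup\hat u$, and $y_n\to\hat y$ uniformly. The same inequality gives $\limsup\|u_n\|\le\|\hat u\|$, so the convergence is strong.

It remains to prove that
$$\max_Ey_n<\ell_1\quad\text{for large }n.\tag{5.2}$$
Indeed, the control-to-state map is continuous into $C(\bar Q)$. So (5.2) implies $\tilde J_n=J_n$ near $u_n$, and $u_n$ is a local minimizer of $J_n$.

*Step 2. The local energy.* Put
$$w_0=\frac{3\varepsilon}{1+\varepsilon^2},\qquad \ell_0=\lambda s(w_0),\qquad z_1=\ell_1-\ell_0,\qquad \sigma(\xi)=w_0+b\Big(\frac{\ell_0+\xi}{\lambda}\Big),$$
and $z=y_n-\ell_0$. For large $n$ we have $\varepsilon\le\frac12$, $z_1>0$, $|\ell_0|\le\eta/2$, and $|z|\le\eta$ on $D$.

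The function $\sigma$ is concave and nondecreasing. It satisfies $\sigma(0)=0$, $\sigma(z_1)=w_0-\varepsilon\ge\varepsilon$ and $\sigma(z_1)/z_1\ge k(\varepsilon)/\lambda$. Hence $\sigma(z_1)^2\ge c_0z_1$, and
$$\sigma(\xi)^2\ge c_0\xi^2/z_1\quad(\xi\le z_1),\qquad \sigma(\xi)^2\ge c_0z_1\quad(\xi\ge z_1).\tag{5.3}$$

Every element of $W$ with initial value $y_0$ is the state of some control, so we may regard $\tilde J_n$ as a functional of the state. On $D$ the control is $Lz+\varepsilon\sigma(z)+w_0/\varepsilon$, and $w=w_0-\sigma(z)$. Up to a constant multiple of $Lz$ and terms independent of $z$, the integrand of $\tilde J_n$ on $D$ is therefore
$$F(z)=\tfrac12(Lz+\varepsilon\sigma(z))^2+\tfrac12\sigma(z)^2+q(z),$$
where
$$q(z)=\tfrac12z^2+\ell_0z+\eta z-2\eta\mathbf 1_E\min(z,z_1).$$

Set $z_0=\eta z_1/c_0$. We have $q\ge-\frac32\eta|z|$ for $z\le z_1$, and $q\ge\frac12\eta z-2\eta z_1$ for $z\ge z_1$. By (5.3) and $\eta\le c_0/16$,
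$$\tfrac18\sigma^2+q\ge\tfrac12\eta|z|-8\eta z_0.$$
Also $q\le2\eta|z|$. Thus, for any function bounded by $\eta$ in absolute value,
$$\tfrac14e(z)-8\eta z_0\le F(z)\le2e(z),\qquad e(z)=(Lz)^2+\sigma(z)^2+\eta|z|.\tag{5.4}$$

*Step 3. A Caccioppoli inequality.* In Steps 3 and 4 the constants $C$ are absolute. Fix $(t_0,x_0)\in E$ and put
$$Q_r=\{|t-t_0|<r^2,\ |x-x_0|<r\},\qquad S(r)=\sup_{Q_r}|z|,\qquad \mathcal E(r)=\int_{Q_r}e(z).$$
Let $Q_{2R}\subset D$ and $R\le r<r'\le2R$. Choose $\chi\in C_c^\infty(Q_{r'})$ with $0\le\chi\le1$, $\chi=1$ on $Q_r$, and $|\partial_t^i\partial_x^j\chi|\le C(r'-r)^{-2i-j}$ for $2i+j\le3$.

We compare $z$ with $(1-\chi)z$. Since $\int L(\chi z)=0$, minimality and (5.4) give
$$\mathcal E(r)\le8\int_{Q_{r'}\setminus Q_r}e((1-\chi)z)+C\eta z_0R^3.$$
To estimate the integral, use $|\sigma((1-\chi)z)|\le|\sigma(z)|$ and the identities
$$L((1-\chi)z)=(1-\chi)Lz-zL\chi+2\chi_xz_x,$$
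$$\int\chi_x^2z_x^2=\int\chi_x^2\,zLz+\tfrac12\int z^2(\partial_t+\partial_x^2)(\chi_x^2).$$
With Young's inequality we obtain
$$\mathcal E(r)\le C(\mathcal E(r')-\mathcal E(r))+CR^3\Big(\frac{S(2R)^2}{(r'-r)^4}+\eta z_0\Big).$$

Add $C\mathcal E(r)$ to both sides and divide by $1+C$ (Widman's hole filling). We then apply [6, Lemma 6.1]: if a bounded function $\mathcal E\ge0$ satisfies $\mathcal E(r)\le\vartheta\mathcal E(r')+K_1(r'-r)^{-4}+K_2$ for all $R\le r<r'\le2R$, with $0\le\vartheta<1$, then $\mathcal E(R)\le C_\vartheta(K_1R^{-4}+K_2)$. The result is
$$\mathcal E(R)\le CR^3\big(R^{-4}S(2R)^2+\eta z_0\big).\tag{5.5}$$

*Step 4. Iteration.* In one space dimension the embedding $W_2^{2,1}(Q_{1/2})\subset C(\bar Q_{1/2})$ is compact. Ehrling's lemma, the interior $W_2^{2,1}$ estimate and scaling give, for each $\kappa>0$,
$$S(R/2)\le\kappa\big(R^{1/2}\|Lz\|_{L^2(Q_R)}+S(R)\big)+C_\kappa R^{-3}\|z\|_{L^1(Q_R)}.$$
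Put $X(r)=S(r)/(\eta r^4)$ and $Y(r)=z_1/(c_0r^4)$. Inserting (5.5), with $r=2R$, we find
$$X(r/4)\le C\kappa\big(X(r)+Y(r)^{1/2}\big)+C'_\kappa\big(X(r)^2+Y(r)\big).$$
Choose $\kappa$ with $C\kappa\le\frac14$, and then $\nu\in(0,1]$ with $C'_\kappa\nu\le\frac14$. These numbers are absolute, and
$$X(r)\le\nu,\quad Y(r)\le\nu^2\qquad\Longrightarrow\qquad X(r/4)\le\nu.\tag{5.6}$$
We now fix $\eta=c_0\nu/16$.

Take $r_0$ such that $Q_{r_0}\subset D$ for every centre in $E$. Since $z\to0$ uniformly on $D$, for large $n$ we have $X(r_0)\le\nu$ at all these centres. Let $r$ be the first of the radii $4^{-j}r_0$, $j\ge0$, for which $Y(r)>\nu^2$. By (5.6), $X(r)\le\nu$. Hence
$$|z(t_0,x_0)|\le\nu\eta r^4<\frac{\eta z_1}{c_0\nu}=\frac{z_1}{16}.$$
This proves (5.2). □

### 5.2. An inadmissible limit

In the next example, a mild early violation of the constraint produces a reaction which softens a later, larger violation. Moving towards the Slater point removes the early violation first, and this raises the cost.

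**Proposition 5.2.** *Suppose that $\gamma_n\ge\gamma_0>0$. There is a Slater problem for which local minimizers of $(P_n)$ converge strongly, along a subsequence, to an inadmissible control.*

**Proof.** Let $T=4$, $y_0=\sin x$, $f=0$, $g=0$ and $\phi=e^{-t}\sin x$, so that $L\phi=0$. The numbers $\alpha\in(0,\frac14]$ and $K\ge1$ will be chosen below. Define piecewise affine functions $v_0,v_1$ by their values at $t=0,1,2,3,4$:
$$v_0:\ 1,\,0,\,-\alpha,\,0,\,-1;\qquad v_1:\ 1,\,1,\,K,\,1,\,1.$$
For $\theta\in[0,1]$ put $v_\theta=(1-\theta)v_0+\theta v_1$ and $u_\theta=v_\theta'\phi$. Let $h=\frac12\|u\|^2$ on this segment and $h=\infty$ elsewhere.

The linear state of $u_\theta$ is $v_\theta\phi$. Thus $\theta=1$ gives a Slater point, while $u_\theta$ is inadmissible for $\theta<\frac12$.

Let $Z'=\gamma(v_\theta+Z)^-$, $Z(0)=0$. Then $\tilde y=(v_\theta+Z)\phi$ solves $L\tilde y=u_\theta+\gamma\tilde y^-$. By (2.1), $\tilde y$ is a supersolution of (2.2) and $\tilde y-\lambda$ is a subsolution. So $\tilde y-\lambda\le y\le\tilde y$, and (2.1) gives $|\varepsilon w-Z'\phi|\le\varepsilon$. For each $\theta$ at which $N(\theta)=\int_0^4e^{-2t}(Z')^2\,dt$ stays bounded, it follows that
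$$\varepsilon^2J_n(u_\theta)=\tfrac\pi4N(\theta)+o(1).\tag{5.7}$$

Define
$$I(\tau)=\int_0^{1-\tau}e^{-2(3+\tau+s)}(1-e^{-\gamma s})^2\,ds.$$
Then $I'=-2I-e^{-8}(1-e^{-\gamma(1-\tau)})^2$. Hence $-1\le I'\le-c_1<0$ on $[0,\frac12]$, uniformly for $\gamma\ge\gamma_0$.

Consider first $\theta=0$. We have $Z=0$ on $[0,1]$ and $Z'=\alpha(1-e^{-\gamma(t-1)})$ on $[1,2]$. On $[2,3]$ the function $v_0+Z$ increases, so $Z'$ does not increase. Therefore $0\le Z'\le\alpha$ on $[1,3]$, and $c_2\alpha\le Z(3)\le2\alpha$ with $c_2=c_2(\gamma_0)>0$. On $[3,4]$, $Z'$ vanishes until $t=3+Z(3)$ and equals $1-e^{-\gamma(t-3-Z(3))}$ afterwards. Thus
$$N(0)\le2\alpha^2+I(Z(3))\le I(0)+2\alpha^2-c_1c_2\alpha.$$
Fix $\alpha$ so small that $2\delta:=c_1c_2\alpha-2\alpha^2>0$.

Now let $\theta_1=\alpha/(K+\alpha)<\frac12$. Then $v_{\theta_1}\ge0$ on $[0,3]$, and the same computation on $[3,4]$ gives
$$N(\theta_1)=(1-\theta_1)^2\,I\Big(\frac{\theta_1}{1-\theta_1}\Big).$$
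For a large $K$, independent of $n$, this is at least $I(0)-\delta$.

By (5.7), the cost at $\theta=0$ is smaller than at $\theta=\theta_1$ for large $n$. A minimizer over $[0,\theta_1]$ therefore differs from $\theta_1$, and it is a local minimizer of $(P_n)$. All cluster points of these minimizers have $\theta\le\theta_1$ and are inadmissible. □

### 5.3. A problem without a Slater point

Here a steep control cost makes the adjoint state large, and this holds the state at the obstacle at an earlier time.

**Proposition 5.3.** *Suppose that $\gamma_n\to0$ and that $\omega_n(\delta\gamma_n)/\lambda_n\to\infty$ for every $\delta>0$. There is a problem $(P)$ for which local minimizers of $(P_n)$ converge strongly, along a subsequence, to a control that is not optimal.*

**Proof.** After passing to a subsequence and renumbering, we may assume that $r_n=4^{-n}\gamma_n$ satisfies $\omega_n(r_n)/\lambda_n\to\infty$.

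Let $T=2$, $y_0=0$, $f=0$ and $g=0$. For $i=1,2$ choose $\psi_i\in C_c^\infty((i-1,i)\times\Omega)$ with $0\le\psi_i\le1$ and $\psi_i=1$ on a rectangle $E_i$ of positive area. On the controls
$$u=L(\alpha\psi_1-\theta\psi_2),\qquad -1\le\alpha\le1,\quad 0\le\theta\le1,$$
define
$$h(u)=1-\alpha+\sum_{j\ge1}2^{-j}e^{-\theta/\lambda_j},$$
and put $h=\infty$ elsewhere. This function satisfies our hypotheses. A control is admissible exactly when $\alpha\ge0$ and $\theta=0$. The optimal one has $\alpha=1$.

Put $\alpha_n=\lambda s(2r_n)$, which lies in $[-2\lambda,0)$ for large $n$. Minimize $J_n$ over $[-1,\alpha_n]\times[0,1]$. We show that, for large $n$, a minimizer has $\alpha<\alpha_n$. It is then a local minimizer of $(P_n)$, and all cluster points have $\alpha\le0$.

Suppose instead that $(\alpha_n,\theta)$ is a minimizer. Its state is
$$y=\alpha_n\psi_1-\theta\psi_2+\varepsilon Gw.$$
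By (2.5), the partial derivatives of $\frac12\|w\|^2$ in $\alpha$ and $\theta$ are $(\mu,\psi_1)$ and $-(\mu,\psi_2)$. By (2.6), $p\ge0$ and $-\mu\le\omega(w)/\lambda$.

We claim that
$$(\omega(w),\psi_2)\ge c\,2^{-n}\tag{5.8}$$
with $c>0$ independent of $n$. If $\theta\le3\lambda$, the right derivative of $J_n$ in $\theta$ is nonnegative, while that of $h$ is at most $-2^{-n}e^{-3}/\lambda$. This gives (5.8). If $\theta>3\lambda$, then $y\ge-\theta$ in $Q$, so $w\le\theta/\lambda$ and $\varepsilon Gw\le2\gamma\theta\le\theta/3$. On $E_2$ we get $y\le-2\lambda$, $w\ge1$ and $\omega(w)\ge\frac12$. So (5.8) holds in this case too.

The Dirichlet heat kernel has a positive lower bound between the compact sets $\operatorname{supp}\psi_1$ and $\operatorname{supp}\psi_2$. By (1.2), (2.6) and (5.8), for large $n$,
$$\varepsilon p\ge c'\gamma\,2^{-n}\ge3r_n\quad\text{on }\operatorname{supp}\psi_1.$$
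For $t\le1$ we have $y\ge\alpha_n$, and hence $w\le2r_n$. Thus $\mu\ge k(w)r_n/\lambda\ge0$ on $\operatorname{supp}\psi_1$.

On $E_1$ we also have $y/\lambda\le s(2r_n)+2\gamma r_n$. As $b$ is nondecreasing and $1$-Lipschitz, $w\ge2r_n-2\gamma r_n\ge r_n$ there. It follows that
$$\partial_\alpha J_n=-1+(\mu,\psi_1)\ge-1+|E_1|\,\frac{\omega(r_n)}\lambda>0$$
for large $n$. Decreasing $\alpha$ lowers the cost, which is a contradiction. □

**Remark 4.** The conditions of Theorem 2.1 are necessary for the classes as a whole, and a particular problem may tolerate a larger $\varepsilon$. Proposition 5.1 uses an ordinary tracking functional with no control constraint. Propositions 5.2 and 5.3 use constraints which confine the control to a set of dimension one or two.
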